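# Matching While Learning with a Census

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that matches workers of unknown type to a limited supply of jobs loses about $C\log N$ per worker when each worker stays for $N$ jobs (Johari, Kamble and Kanoria 2021). That result concerns a continuum of workers. There the type composition of each arriving cohort is known exactly, yet it says nothing about any individual. We ask what the same knowledge is worth when a cohort has $M$ workers.

The optimal loss becomes $(C+o(1))\log\min\{M,N\}$, and one number, the cohort's total wage at the shadow prices, is as useful as the whole composition. More generally, we find the leading order of the optimal loss for every additive statistic of the cohort and every relative growth of $M$ and $N$. We also bound the value of arbitrary summaries. For $M\le N$, no summary with $q$ values brings the leading term below $C(\log M+q^{-1}\log(N/M))$. In a natural class of markets, a head count modulo $q$ attains this bound. In those markets, one bit about the entire cohort replaces $N$ by $\sqrt{MN}$.

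**Keywords:** matching, learning, capacity constraints, aggregate information, error detection.

## 1. Introduction

A platform may know more about a group of users than about any one of them. A training program, for instance, may disclose how many of its graduates hold a skill without saying which. This paper determines how much such knowledge reduces the cost of learning who should do which job.

We use the model of Johari, Kamble and Kanoria (2021), henceforth JKK. Workers of unknown type stay for $N$ periods, jobs of known type are scarce, and the platform learns from match outcomes. JKK prove that with a continuum of workers nothing is lost by treating each worker on her own history alone. They also prove that the optimal lifetime regret is asymptotic to $C\log N$, for an explicit constant $C$, whenever $C>0$.

In a continuum, drawing types independently and fixing the composition of each cohort amount to the same thing. In a finite market they differ, and both appear in JKK: their finite model has independent types, while their simulations fix the composition. We show that the difference can change the order of the regret.

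To see why, suppose that experts and novices do equally well on easy jobs, and that experts belong on hard ones. An expert who is mistaken for a novice is given easy jobs and is never found out. The platform must therefore test each apparent novice until this mistake has probability about $1/N$.

If the platform knows the number of experts among the $M$ arrivals, it can stop at a probability slightly below $1/M$. It then compares the number of experts it has found with the known number, and retests in the rare case of a mismatch. A novice mistaken for an expert could make the count come out right, but that novice is put on hard jobs and is soon exposed.

Even the parity of the number of experts helps. An error then survives only if two experts are missed. If each is missed with probability $\varepsilon$, the cohort loses about $N(M\varepsilon)^2$, which is bounded per worker for $\varepsilon=(MN)^{-1/2}$.

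We establish three results along these lines, with capacities enforced in every period.

*First*, Theorem 1 gives the leading order of the optimal regret for any additive report, such as a skill count, a total score or a remainder. The answer is the minimum of finitely many linear programs. It shows that the platform may want to learn skills that are irrelevant to its assignments, or to test one type of worker in order to catch mistakes about another.

*Second*, Corollary 1 shows that a full census gives regret asymptotic to $C\log\min\{M,N\}$. The continuum answer is therefore correct for such a market exactly when $M\ge N^{1-o(1)}$.

*Third*, Theorem 2 treats reports that are arbitrary functions of the cohort. Each of the first few bits can halve the regret in excess of $C\log M$, and none can do more. A long report of $b$ bits can reduce the regret to $C\log\min\{N,M/b\}$, and no further.

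Section 2 reviews earlier work and Section 3 sets up the model. Section 4 describes our policy. Section 5 states the results and outlines the proofs, and Section 6 concludes. Full proofs are in the appendices.

## 2. Related literature

**Matching while learning.** JKK is the closest work. We take from it the model, the shadow prices, the notion of a difficult pair, and the device of letting older workers absorb the capacity used by exploration. Our test of a single worker follows its guess-then-confirm design, which goes back to Chernoff (1959). For a finite market with independent types, JKK bound the additional lifetime regret by $O(\sqrt{N\log(MN)/M})$. This is of lower order only when $M\gg N/\log N$. Even without a report, Theorem 1 extends their constant to all $M\to\infty$, using central coordination. Hsu et al. (2022) and Kalvit and Zeevi (2022) study related markets without information on realized cohorts.

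**Structured bandits.** For fixed $M$, a cohort is a bandit with finitely many hypotheses. The coefficient of $\log N$ in such problems is the subject of Agrawal et al. (1989) and Graves and Lai (1997). Jun and Zhang (2020) and Wagenmaker and Foster (2023) give finite-time versions. Here the number of hypotheses grows exponentially with $M$, and the resulting $\log M$ term is of leading order.

Knowing the best mean reward can make bandit regret bounded (Lai and Robbins 1984, Bubeck et al. 2013). Our use of the total wage is a market version of that observation. Shufaro et al. (2025) relate regret to bits of information through general upper and lower bounds. Theorem 2 gives a sharp constant for a given instance.

**Sequential testing with a known number of signals.** Cohen and Zhao (2015) and Song and Fellouris (2017) show that a known number of anomalous streams allows evidence from different streams to be added. Malloy and Nowak (2014) show that exact sequential recovery of $s$ signals takes order $\log s$ samples per coordinate, a relative of our $\log M$ term. These papers charge for every observation. In our problem a correctly matched worker is observed for free, which is why a census removes the dependence on $N$ altogether.

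**Codes for one-sided errors.** A count detects any number of one-directional errors (Berger 1961), and a count modulo $q$ detects fewer than $q$ of them (Borden 1982). Our best short reports are these codes. They apply because a labeling mistake that stays hidden can only understate a worker's wage. To our knowledge, neither this connection nor the regret formulas below have appeared before.

## 3. The model and the optimization problem

### 3.1. Preliminaries: A finite market

**Workers and jobs.** The sets $\mathcal I$ of worker types and $\mathcal J$ of job types are finite. A worker of type $i$ on a job of type $j$ produces an observed, independent Bernoulli payoff with mean $A(i,j)$. The idle job $\kappa\in\mathcal J$ pays zero and has unlimited supply. We assume that $A(i,j)\in(0,1)$ for $j\ne\kappa$ and that the rows of $A$ are distinct. Write $\mathrm{KL}(i,a|j)$ for the Kullback–Leibler divergence of Bernoulli$(A(i,j))$ from Bernoulli$(A(a,j))$.

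**Cohorts.** In each period $M$ workers arrive, and they stay for $N$ periods. Their types $X=(X_1,\dots,X_M)$ are drawn independently from a distribution $\rho$ of full support. Each period offers $\lceil MN\mu_j\rceil$ jobs of type $j\neq\kappa$, where $\mu_j>0$. Unused jobs are lost. The platform knows $A$, $\rho$ and $\mu$.

**Reports.** When a cohort arrives, the platform observes a *report* $f(X)$. The report is *additive* if
$$f(X)=\sum_{g=1}^M\phi(X_g)$$
for a fixed map $\phi$ from $\mathcal I$ to an abelian group. The *census* is the case where $\phi(i)$ is the $i$th unit vector of $\mathbb Z^{\mathcal I}$. The case $\phi=0$ is JKK's finite model.

**Policies.** A policy may use all reports and all past outcomes, and it may randomize. It must respect the capacities in every period.

All limits are taken as $\min\{M,N\}\to\infty$, with no restriction on the relative growth unless stated. Constants may depend on $A,\rho,\mu$ and $\phi$.

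### 3.2. The benchmark: Known types

By linear programming duality, the best payoff rate with known types in the continuum is
$$V^*=\min_{p\ge0,\ p_\kappa=0}\Big\{\sum_{j\ne\kappa}\mu_jp_j+\sum_i\rho_i\max_j\big(A(i,j)-p_j\big)\Big\}.\tag{1}$$
We assume that the minimizer $p^*$ is unique. JKK show that this follows from their generalized imbalance condition.

Define the *wage* and the *gap* by
$$U(i)=\max_j\big(A(i,j)-p_j^*\big),\qquad \Delta(i,j)=U(i)-A(i,j)+p_j^*\ge0.$$
Let $\mathcal J(i)=\{j:\Delta(i,j)=0\}$. A worker is *misassigned* in a period if her gap is positive.

### 3.3. Regret

Let $W$ be the supremum, over policies, of the upper long-run average of the expected payoff per worker and period. The optimal lifetime regret is
$$R=N(V^*-W).$$
Let $R^\circ$ be the smallest expected lifetime gap per worker for a single cohort, with the same report and no capacity constraints. The next proposition reduces the market to this problem.

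**Proposition 1.**

(a) *$R\ge R^\circ-O(1/M)$.*

(b) *Suppose that a procedure for one cohort, ignoring capacities, always labels its workers within $T_0=o(N)$ periods, with an expected fraction $o(1)$ of wrong labels. Suppose also that its expected lifetime gap per worker is at most $B$, however the workers labeled $i$ are later assigned within $\mathcal J(i)$. Then $R\le B+o(1)$.*

### 3.4. The learning program

An ordered pair $e=(i,a)$ of distinct types stands for the mistake of giving label $i$ to a worker of type $a$. The pair is *hidden* if $A(a,j)=A(i,j)$ for all $j\in\mathcal J(i)$, and *visible* otherwise. For a hidden pair,
$$\Delta(a,j)=U(a)-U(i)\qquad\text{for all }j\in\mathcal J(i).\tag{2}$$
In particular $U(a)\ge U(i)$. A hidden pair is *difficult* if $U(a)>U(i)$ and *harmless* otherwise. Let $\mathcal E$ be the set of hidden pairs.

A *plan* is a nonnegative matrix $n$, where $n(i,j)$ is the number of type-$j$ jobs used to confirm label $i$. Its cost and its evidence levels are
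$$\operatorname{cost}(n)=\sum_{i,j}\rho_i\,n(i,j)\Delta(i,j),\qquad \ell_{(i,a)}(n)=\sum_jn(i,j)\,\mathrm{KL}(i,a|j).$$
Visible pairs can be given any level at no cost, so JKK's constant can be written as
$$C=\min\{\operatorname{cost}(n):\ \ell_e(n)\ge1\text{ for all difficult }e\}.$$
We assume throughout that a difficult pair exists, so that $C>0$.

Now fix an additive report. The mistake $e=(i,a)$ creates a discrepancy $\delta_e=\phi(a)-\phi(i)$ between the report and the labels. Let $F$ be a set of harmless pairs that the platform chooses to leave unresolved. It can then check the report only modulo the subgroup $H_F$ generated by $\{\delta_e:e\in F\}$.

A *masked error* for $F$ is a vector $k\in\mathbb Z_{\ge0}^{\mathcal E\setminus F}$ such that $k_e>0$ for some difficult $e$ and $\sum_ek_e\delta_e\in H_F$. For $0\le m\le\nu$, define
$$
\begin{aligned}
\Gamma_\phi(m,\nu)=\min_{F,\,n}\ \ &\operatorname{cost}(n)\\
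\text{subject to}\ \ &\ell_e(n)\ge m&&\text{for all }e\in\mathcal E\setminus F,\\
&\sum_{e\in\mathcal E\setminus F}k_e\big(\ell_e(n)-m\big)\ge\nu-m&&\text{for all masked errors }k.
\end{aligned}\tag{3}
$$
Only the coordinatewise minimal masked errors matter, and Dickson's lemma shows that there are finitely many. So (3) is a minimum of finitely many linear programs. Also,
$$Cm\le\Gamma_\phi(m,\nu)\le C\nu.\tag{4}$$
For the upper bound, put every harmless pair in $F$ and give every difficult pair level at least $\nu$.

## 4. Audited Explore-then-Exploit (AEE): An optimal policy

The policy is built from the following test of a single worker.

**Proposition 2.** *Fix $\eta,K>0$. There are $\gamma,K'>0$ such that the following holds for all large $L$ and every plan $n$ with entries at most $KL$. Some test lasting $\lceil K'L\rceil$ periods has expected gap at most $\operatorname{cost}(n)+\eta L$ and returns a label with*
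$$\mathbb P(\text{label }i\mid\text{type }a)\le\exp\big(-\ell_{(i,a)}(n)-\gamma L\big)\qquad\text{for all }a\ne i.$$

Let $L=\Gamma_\phi(\log\min\{M,N\},\log N)$, and let $(F,n)$ attain it. Reset the entries $n(i,j)$ with $j\in\mathcal J(i)$ to a constant multiple of $\log\min\{M,N\}$, large enough that every visible pair has level at least $\log\min\{M,N\}$. This changes neither the cost nor the levels of hidden pairs. By (4), all entries are now $O(L)$.

If $M>N$, the policy tests each worker once and keeps the labels. If $M\le N$, each cohort goes through rounds of three stages, each stage using only its own outcomes.

1. **Test.** Apply Proposition 2 to each worker $g$ to obtain a label $\hat X_g$.
2. **Audit.** Reject the round unless $f(X)-\sum_g\phi(\hat X_g)\in H_F$.
3. **Monitor.** For $\lceil K_1\log N\rceil$ periods, let each worker cycle through $\mathcal J(\hat X_g)$. Here $K_1$ is a large constant. Reject the round as soon as, for some worker, the likelihood ratio of another type against her label reaches $M^2$.

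The labels become final after the first round that is not rejected, or after $\lceil\log N\rceil$ rounds. This takes at most $T_0=O(\log^2N)$ periods. A cohort that finishes early uses jobs in $\mathcal J(\hat X_g)$ until age $T_0$.

In each period, the $T_0$ youngest cohorts receive their jobs first. The platform assigns the older workers to the remaining jobs optimally, treating their labels as true.

### 4.1. Key features of AEE via an example

We use JKK's example. The workers are Programmers, Designers and All-rounders, and the jobs are Programming, Design and Mixed. In these orders,
$$A=\begin{pmatrix}0.5&0.2&0.1\\0.3&0.8&0.2\\0.5&0.8&0.6\end{pmatrix},\qquad\rho=\tfrac1{19}(4,6,9),\qquad\mu=\tfrac1{19}(10,10,10).$$
The unique prices are $(0,0.2,0)$ and the wages are $(0.5,0.6,0.6)$.

There are two hidden pairs. Labeling an All-rounder as a Programmer is difficult, and a unit of evidence against it costs $C\approx0.127$. Labeling an All-rounder as a Designer is harmless, and a unit of evidence against it costs $C'\approx0.377$. For $M\le N$, solving (3) gives:

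| Report | $\Gamma_\phi(\log M,\log N)$ |
|---|---|
| None, or the number of Designers | $C\log N$ |
| The number of Programmers | $C\log M$ |
| The parity of the number of Programmers | $C\log\sqrt{MN}$ |
| The number of All-rounders | $\min\{C\log N,\ (C+C')\log M\}$ |
| Designers minus Programmers | $\min\{C\log N,\ C\log M+C'\log N\}$ |

The last two rows show effects that cannot arise in the continuum.

*Learning an irrelevant skill.* A count of All-rounders is useless while many of them sit among the apparent Designers. Finding those workers does nothing for their own assignments. Nevertheless, once $N$ exceeds roughly $M^4$, the platform should pay to find them all, because the count then certifies the Programmers.

*Testing one type to certify another.* Under the last report, a mislabeled Programmer passes the audit only together with a mislabeled Designer. If $\rho=\frac1{19}(6,1,12)$, the prices are unchanged and $C'<C$. For $\log N\gg\log M$, the platform then tests Programmers briefly and Designers at length, although only mistakes about Programmers cost anything.

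## 5. Main results

**Theorem 1.** *For every additive report,*
$$R=(1+o(1))\,\Gamma_\phi\big(\log\min\{M,N\},\ \log N\big).$$
*AEE attains this value to within a factor $1+\eta+o(1)$, for any chosen $\eta>0$.*

**Corollary 1.** *We have $R=(C+o(1))\log\min\{M,N\}$ in each of the following cases:*

(a) *the report is the census;*

(b) *the report is the total wage $\sum_gU(X_g)$;*

(c) *$M\rho$ is integral, and each cohort is instead a uniformly random arrangement of exactly $M\rho_i$ workers of each type $i$.*

A rule that chooses each worker's jobs from her own history alone has the same expected gaps with or without this information. It therefore accumulates a gap of at least $(C-o(1))\log N$. Such rules are optimal in the continuum, but here they lose an unbounded factor when $\log M=o(\log N)$.

We next allow the report to be any function of $X$, possibly depending on $M$ and $N$. Define the *height* $h$ of the market as the least integer for which some $\psi:\mathcal I\to\mathbb Z$ satisfies
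$$\psi(a)-\psi(i)=0\ \text{ on harmless pairs},\qquad 1\le\psi(a)-\psi(i)\le h\ \text{ on difficult pairs}.$$
Ranking the wages shows that $h\le|\mathcal I|-1$. It also shows that $h=1$ whenever there are only two wage levels, as in Section 4.1.

**Theorem 2.**

(a) *(Short reports.) Fix an integer $q\ge1$ and let $M\le N$. Every report with at most $q$ values has*
$$R\ge(C-o(1))\Big(\log M+\frac1q\log\frac NM\Big).$$
*The report $\sum_g\psi(X_g)\bmod q$ has*
$$R\le(C+o(1))\Big(\log M+\frac1{\lceil q/h\rceil}\log\frac NM\Big).$$
*The two bounds agree when $h=1$.*

(b) *(Long reports.) Suppose that $b/\log M\to\infty$ and $M/b\to\infty$. The smallest regret over all reports with at most $2^b$ values is $(C+o(1))\log\min\{N,M/b\}$.*

### 5.1. Proof sketch

*Upper bound on regret.* A cohort contains about $Me^{-\ell_e}$ mistakes of kind $e$. The first constraint in (3) makes rejected rounds rare. A masked error $k$ occurs with probability about $\prod_e(Me^{-\ell_e})^{k_e}$ and costs the cohort order $N$. The second constraint makes this probability at most $M/N$.

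*Lower bound on regret.* From an arbitrary policy we extract a plan that a positive fraction of the workers follow. We then reveal the types of most workers, in such a way that the remaining uncertainty is a family of binomial counts, one for each hidden pair, conditioned on the report. Shifting the counts by a masked error preserves the report and misassigns a worker. Since misassignments must be rare, the plan must satisfy (3).

*Arbitrary short reports.* We change randomly chosen workers from type $i$ to type $a$, one at a time. The resulting sequence of reports is almost stationary. By the argument of Kac (1947), it returns to its first value after at most $q$ steps on average. The report cannot detect the changes made up to that return, so testing must exclude them. Wald's identity turns this into a bound on the average evidence per worker.

## 6. Conclusion

When the composition of each cohort is known, the cost of learning is governed by the smaller of the cohort size and the worker lifetime. When only a summary is known, the cost depends on which combinations of hidden mistakes leave the summary unchanged.

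Our results concern the leading order and exact reports. We have not determined the best $q$-valued report in markets of height above one, where Theorem 2(a) leaves a factor of at most $h$ in the second term. Noisy reports would also need a separate analysis.

## A. Appendix to Section 3

**Proof of Proposition 1.** Consider a period in which $MN$ workers are present. Suppose that worker $g$ does job $J_g$ and that $u_j$ jobs of type $j$ are used. Since $A(i,j)=U(i)+p_j^*-\Delta(i,j)$,
$$MNV^*-\mathbb E[\text{payoff}]=\mathbb E\sum_g\Delta(X_g,J_g)+\sum_{j\ne\kappa}p_j^*\big(MN\mu_j-\mathbb Eu_j\big).\tag{5}$$

(a) The last sum is at least $-\sum_jp_j^*$. For a given cohort, the types and potential outcomes of the other cohorts are independent randomization. Its expected total gap is therefore at least $MR^\circ$. One cohort arrives per period, so averaging (5) over time gives $MR\ge MR^\circ-\sum_jp_j^*$.

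(b) Run the procedure on each cohort. The $T_0$ youngest cohorts request $o(MN)$ jobs, so their requests can always be met. Assign the older workers by an integral optimum of the transportation problem defined by their labels and the remaining capacities.

The objective in (1) is polyhedral with a unique minimizer. It therefore exceeds its minimum by at least $c\|p-p^*\|$ for some $c>0$. Changing $(\rho,\mu)$ by at most $\varepsilon$ adds a function with Lipschitz constant $O(\varepsilon)$. Hence $p^*$ remains optimal for some fixed $\varepsilon>0$.

After division by $MN$, the remaining capacities are $\mu+o(1)$. The older cohorts are independent, and their expected label frequencies are $\rho+o(1)$. By Hoeffding's inequality across cohorts, $p^*$ is dual optimal for the transportation problem except with probability $e^{-\Omega(N)}$.

When it is dual optimal, complementary slackness gives each older worker labeled $i$ a job in $\mathcal J(i)$, and fills every job type with a positive price. Thus (5) gives $R\le B+O(Ne^{-\Omega(N)})$. ∎

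## B. Appendix to Section 4

**Proof of Proposition 2.** Let $d=\min_{a\ne i}\sum_j\mathrm{KL}(i,a|j)>0$. Choose $\theta>0$ with $\theta\sum_j\Delta(i,j)\le\eta/2$ for all $i$, and put $\gamma=\theta d/4$. The test has three steps, each using fresh outcomes.

1. Assign each job type $\lceil\sqrt L\rceil$ times. Let $i$ be a maximum likelihood type.
2. Assign each job type $j$ another $\lceil n(i,j)+\theta L\rceil$ times. Return $i$ if its log-likelihood ratio against every $a\ne i$ is at least $\ell_{(i,a)}(n)+2\gamma L$.
3. Otherwise assign each job type $\lceil K''L\rceil$ times and return a maximum likelihood type.

Pad the test to a common length $\lceil K'L\rceil$ with a job of zero gap for the returned label.

By Markov's inequality for likelihood ratios, a worker of type $a$ receives label $i$ in step 2 with probability at most $\exp(-\ell_{(i,a)}(n)-2\gamma L)$. All levels are $O(L)$, so Hoeffding's inequality gives the same bound for step 3 when $K''$ is large. The stated error bound follows for large $L$.

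Suppose the true type is $i$. Step 1 finds it with probability $1-o(1)$. Each log-likelihood ratio in step 2 then has mean at least $\ell_{(i,a)}(n)+4\gamma L$ and variance $O(L)$. So step 2 returns $i$ with probability $1-o(1)$. On this event the gap is at most $\sum_jn(i,j)\Delta(i,j)+\eta L/2+o(L)$, and otherwise it is $O(L)$. Averaging over $i$ completes the proof. ∎

## C. Appendix to Section 5

### C.1. The upper bound in Theorem 1

We check the hypotheses of Proposition 1(b) with $B=(1+\eta+o(1))L$.

If $M>N$, every visible or difficult pair has level at least $\log N$. A worker's label is such a mistake with probability $O(1/N)$. Harmless mistakes cause no gap, by (2). So the expected gap after the test is $O(1)$, and the hypotheses hold.

Now let $M\le N$. Condition on the types and on the start of a given round. The labels in that round are independent. Every pair outside $F$ has level at least $\log M$, so
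$$\mathbb P(\text{some mistake outside }F)\le|\mathcal I|e^{-\gamma L}.\tag{6}$$
If all mistakes are in $F$, the audit passes.

Suppose that no mistake is visible. Then each worker's monitoring outcomes follow the law of her label. By the maximal inequality for nonnegative martingales, monitoring rejects with probability at most $M|\mathcal I|/M^2$. Together with (6), this shows that a round is rejected with probability $o(1)$, uniformly in the types. Consequently:

- the expected number of rounds is $1+o(1)$;
- all $\lceil\log N\rceil$ rounds are rejected with probability at most $1/N$, which contributes $O(1)$ to the gap per worker;
- the expected fraction of wrong final labels is $o(1)$.

The first test costs at most $(1+\eta)L$ per worker. Later tests cost $o(L)$ in total.

It remains to bound the gap during a round's monitoring and, if the round is accepted, during the rest of the cohort's life. This gap is zero if all mistakes are harmless. There are two other cases.

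*Some mistake is visible.* For that worker, the log-likelihood ratio of her true type against her label has bounded increments and positive drift over each cycle. By Hoeffding's inequality, there are constants $c,K_2>0$ such that monitoring survives $u\ge K_2\log M$ periods with probability at most $e^{-cu}$. Its expected length is thus $O(\log M)$. For large $K_1$, the round is accepted with probability at most $1/N$. By (6) and (4), this case contributes $o(1)\cdot O(\log M)=o(L)$ per worker.

*No mistake is visible, some mistake is difficult, and the audit passes.* The numbers $k_e$ of mistakes of each kind $e\in\mathcal E\setminus F$ then form a masked error. At most $|k|=\sum_ek_e$ workers incur a gap, of $O(N)$ each. By a union bound over the workers involved and by (3), a given $k$ occurs with probability at most
$$\prod_e\frac{(Me^{-\ell_e(n)})^{k_e}}{k_e!}\le\frac MN\prod_e\frac1{k_e!}.$$
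Since $\sum_k|k|\prod_e(k_e!)^{-1}$ is finite, this case contributes $O(1)$ per worker. ∎

### C.2. Tools for the lower bounds

By Proposition 1(a), it suffices to bound $R^\circ$. This is a finite Bayesian problem, so we may restrict to deterministic policies.

In this subsection the report is arbitrary, with at most $2^b$ values, where $b\ge1$. Let $L\to\infty$ be any scale with $L=O(\log N)$. Consider policies whose expected lifetime gap per worker is at most $(r+o(1))L$, with $r<\infty$. We pass to subsequences freely.

Positive gaps are bounded away from zero. So there is a deterministic age $t$ with
$$\mathbb E[\text{number of workers misassigned at age }t]=O(ML/N).\tag{7}$$
Let $\mathcal T$ consist of all jobs and outcomes before age $t$, together with the jobs at age $t$. Let $n_g(j)$ count worker $g$'s type-$j$ jobs before age $t$. Let $\lambda_g(a)$ be $\rho_a$ times the likelihood of her outcomes in $\mathcal T$ under type $a$.

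For each report value $s$, let $\mathbb P^s$ be the law under which types are independent draws from $\rho$ and the policy is told $s$, whatever the types are. For every event $G$,
$$\mathbb P(G)=\sum_s\mathbb P^s\big(G\cap\{f(X)=s\}\big)\le2^b\max_s\mathbb P^s(G).\tag{8}$$
Under $\mathbb P^s$, the types are independent given $\mathcal T$, with laws proportional to the $\lambda_g$.

If $g$ is a uniformly chosen worker of type $i$ and $(i,a)$ is hidden, then
$$\log\frac{\lambda_g(i)}{\lambda_g(a)}=\sum_jn_g(j)\,\mathrm{KL}(i,a|j)+o_{\mathbb P}(L).\tag{9}$$
Indeed, jobs in $\mathcal J(i)$ contribute to neither side, and the other counts are $O_{\mathbb P}(L)$. Draw each worker's outcomes on each job type in advance. Given the types, the choice of $g$ is independent of these draws. Kolmogorov's inequality shows that her log-likelihood sums are within $o_{\mathbb P}(L)$ of their means, uniformly over any $O(L)$ initial terms.

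**Lemma C.1.** *Along a subsequence there is a plan $n$, with $\operatorname{cost}(n)\le r$, that has the following property. Fix $\eta>0$ and put*
$$\beta_e=\exp\big(-(\ell_e(n)+\eta)L\big).$$
*Call worker $g$ eligible for $e=(i,a)\in\mathcal E$ if her job at age $t$ is in $\mathcal J(i)$ and $\lambda_g(a)\ge\beta_e\lambda_g(i)$. Then there is $c>0$ such that, eventually, with probability at least $c$, each type $i$ has at least $cM$ workers who are eligible for all pairs $(i,a)\in\mathcal E$.*

*Proof.* With probability $1-o(1)$, each type $i$ has $(\rho_i+o(1))M$ workers. On this event choose a uniform worker $g_i$ of each type, independently. Put $\xi(i,j)=n_{g_i}(j)/L$ for $j\notin\mathcal J(i)$. Set the other entries to zero, and set $\xi=0$ off the event.

Then $\mathbb E\operatorname{cost}(\xi)\le r+o(1)$, so the laws of $\xi$ are tight. A subsequential limit has mean cost at most $r$. Its support therefore contains a plan $n$ of cost at most $r$.

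Each neighborhood of $n$ contains $\xi$ with probability bounded away from zero. By (7), each $g_i$ is misassigned with probability $o(1)$. Hence, by (9), all the $g_i$ have the required eligibility with probability bounded away from zero.

Given $(X,\mathcal T)$, that probability is the product over $i$ of the fractions of type-$i$ workers with the required eligibility. These fractions lie in $[0,1]$. So, with probability bounded away from zero, all of them exceed a positive constant. ∎

We now isolate a binomial part of the posterior, in the spirit of the Bernoulli decompositions used for local limit theorems (McDonald 1980). Given $(X,\mathcal T)$, give each worker at most one *mark* from $\mathcal E$, independently. A worker who is eligible for $e=(i,a)$ receives mark $e$ with probability
$$\frac1{|\mathcal E|}\ \text{ if }X_g=i,\qquad\frac{\beta_e\lambda_g(i)}{|\mathcal E|\,\lambda_g(a)}\ \text{ if }X_g=a.$$
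No other worker receives that mark. For each worker these probabilities sum to at most one. We use the same rule under $\mathbb P$ and under every $\mathbb P^s$, so (8) also holds for events involving marks.

Let $D_e$ be the number of workers with mark $e=(i,a)$, and let $Y_e$ be the number of them of type $a$. Let $\mathcal G$ be generated by $\mathcal T$, the marks, and the types of the unmarked workers.

Under $\mathbb P^s$, given $\mathcal G$, a worker with mark $e$ has odds exactly $\beta_e$ of being $a$ rather than $i$. So the $Y_e$ are conditionally independent binomials with parameters $D_e$ and $\beta_e/(1+\beta_e)$. Their mass functions satisfy
$$\frac{\pi_e(y+1)}{\pi_e(y)}=\frac{(D_e-y)\beta_e}{y+1}.\tag{10}$$
By Lemma C.1 and the law of large numbers, after decreasing $c$,
$$\mathbb P(D_e-Y_e\ge cM\text{ for all }e\in\mathcal E)\ge c.\tag{11}$$
If $M\beta_e/b\to\infty$, then Chernoff's bound under each $\mathbb P^s$, together with (8), gives
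$$\mathbb P\big(D_e\ge cM,\ Y_e\notin[D_e\beta_e/4,\,2D_e\beta_e]\big)\le2^{b+1}e^{-\Omega(M\beta_e)}\to0.\tag{12}$$

**Lemma C.2.** *If $L^{-1}\log\min\{N,M/b\}\to m$, then $\ell_e(n)\ge m$ for every difficult pair $e$. In particular, $r\ge Cm$.*

*Proof.* Otherwise choose $\eta$ with $\ell_e(n)+2\eta<m$. Then eventually
$$\beta_e\ge e^{\eta L}/\min\{N,M/b\}.$$
So (12) applies, and with (11) it gives $\mathbb EY_e=\Omega(M\beta_e)=\Omega(Me^{\eta L}/N)$. By (2), all the workers counted by $Y_e$ are misassigned at age $t$. This contradicts (7). ∎

### C.3. The lower bound in Theorem 1

Take $L=\Gamma_\phi(\log\min\{M,N\},\log N)$. Suppose that along some sequence $R^\circ\le(r+o(1))L$ with $r<1$.

An additive report is a function of the census, so we may take $b=|\mathcal I|\log_2(M+1)$. Then $\log\min\{N,M/b\}\sim\log\min\{M,N\}$. If $M>N$ along a subsequence, then $L=C\log N$, and Lemma C.2 gives $r\ge1$.

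We may therefore assume that $M\le N$ and, by (4), that
$$\log M/L\to m\in[0,\infty),\qquad\log N/L\to\nu\in(0,\infty].$$
Let $n$ be the plan of Lemma C.1, and put $F=\{e\in\mathcal E:\ell_e(n)<m\}$. By Lemma C.2, every pair in $F$ is harmless.

Fix a masked error $k$ for $F$, and put $\sigma=\sum_{e\notin F}k_e(\ell_e(n)-m)$. We claim that
$$\sigma\ge\nu-m.\tag{13}$$
By the definition of $H_F$, we can extend $k$ by integers $k_e$ for $e\in F$, possibly negative, so that $\sum_{e\in\mathcal E}k_e\delta_e=0$. Choose $\eta>0$ with $\ell_e(n)+2\eta<m$ for all $e\in F$.

Let $S$ be the $\mathcal G$-measurable set of nonnegative integer vectors $y$ such that

- $D_e-y_e\ge cM$ for all $e$;
- $D_e\beta_e/4\le y_e\le2D_e\beta_e$ for $e\in F$;
- $y_e\le\log^2M$ for $e\notin F$.

For $e\in F$, (12) applies. For $e\notin F$ we eventually have $M\beta_e\le1$, so $\mathbb P^s(Y_e\ge u)\le1/u!$ for each integer $u\ge1$. By (8), $\mathbb P(Y_e>\log^2M)\to0$. Combining these facts with (11) gives $\mathbb P(Y\in S)\ge c/2$ eventually.

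Consider the ratios (10) within bounded distance of a point $y\in S$. For $e\in F$ they lie between two positive constants. For $e\notin F$ they are at least
$$\Omega\Big(\frac{M\beta_e}{\log^2M}\Big)=\exp\big(-(\ell_e(n)-m+\eta+o(1))L\big).$$
Hence, uniformly over $y\in S$,
$$\prod_e\pi_e(y_e+k_e)\ge e^{-(\sigma+\eta\|k\|_1+o(1))L}\prod_e\pi_e(y_e).$$

The report equals a $\mathcal G$-measurable element plus $\sum_eY_e\delta_e$. Replacing $y$ by $y+k$ therefore preserves it. Sum the last inequality over the $y\in S$ with report $s$, integrate under $\mathbb P^s$, and sum over $s$. By the equality in (8),
$$\mathbb P(Y\in S+k)\ge\tfrac c2\,e^{-(\sigma+\eta\|k\|_1+o(1))L}.$$

On this event $Y_e\ge1$ for some difficult $e$, so a worker is misassigned at age $t$. By (7), the left side is $O(ML/N)$. Taking logarithms, dividing by $L$ and letting $\eta\downarrow0$ proves (13). In particular, if $\nu=\infty$ then $F$ has no masked error.

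Finally, add a small $\varepsilon>0$ to every entry of $n$. This raises each level by at least $\varepsilon d$, with $d$ as in Appendix B. Every masked error has $|k|\ge1$. So the new plan, multiplied by $L$, is eventually feasible in (3) at $(\log M,\log N)$, with the same $F$. Its cost is at most $(r+O(\varepsilon))L$, which is below $L$ for small $\varepsilon$. This contradicts the definition of $L$. ∎

### C.4. Proof of Corollary 1

Let $F$ contain all harmless pairs. In cases (a) and (b), every element of $H_F$ corresponds to no change in the total wage. A nonempty collection of difficult mistakes corresponds to a strictly positive change. So there is no masked error, and $\Gamma_\phi(m,\nu)=Cm$.

In case (c) the census is known. Proposition 1 and the upper bound use only that cohorts are independent and that each worker's type has marginal law $\rho$. The remaining estimates in Appendix C.1 hold conditionally on the types.

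For the lower bound, the true law is $\mathbb P^s$ conditioned on the census $s=M\rho$. This is the most likely census, so it has probability at least $(M+1)^{-|\mathcal I|}$. The inequality in (8) therefore holds with $b=|\mathcal I|\log_2(M+1)$. Lemmas C.1 and C.2 use no other part of (8), and they give the claim. ∎

### C.5. Proof of Theorem 2

**Part (b).** Lemma C.2, with $L=\log\min\{N,M/b\}$, gives the lower bound.

For the upper bound, fix $\varepsilon>0$ and let $M'=\min\{M,\lceil(M/b)^{1+\varepsilon}\rceil\}$. Split the cohort into blocks of between $M'$ and $2M'$ workers, and report the census of each block. This takes $O((M/M')\log M')=o(b)$ bits.

Run the cohort procedure of AEE on each block separately. By Appendices C.1 and C.4 and Proposition 1(b), the regret is at most $(1+\eta+o(1))C\log\min\{N,M'\}$. Let $\varepsilon,\eta\downarrow0$.

**Part (a), upper bound.** Let $F$ contain all harmless pairs, so that $H_F=\{0\}$. In a masked error, the increments of $\psi$ add up to a positive multiple of $q$. Hence $|k|\ge\lceil q/h\rceil$. Any plan that gives each difficult pair level at least $m+(\nu-m)/\lceil q/h\rceil$ is therefore feasible in (3). Theorem 1 gives the bound.

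**Part (a), lower bound.** We use the setting of Appendix C.2 with $L=\log N$ and $\log M/L\to m$. If $m=1$, Lemma C.2 suffices. So assume that $m<1$.

Fix a difficult pair $(i,a)$. Let $M_i$ be the number of workers of type $i$, and define $M_a$ likewise. For a worker $g$ of type $i$, put
$$z_g=L^{-1}\sum_jn_g(j)\,\mathrm{KL}(i,a|j)\ge0.$$
Let $\bar z$ be the average of these $M_i$ numbers. We will show that, along a subsequence,
$$\mathbb E\min\{\bar z,1\}\ge m+\frac{1-m}q-o(1).\tag{14}$$
Here we may disregard the event $M_i<\rho_iM/2$, which has probability $o(1)$.

This inequality is enough. The plan
$$\bar n(i,j)=\frac1{\rho_iML}\,\mathbb E\sum_{g:X_g=i}n_g(j)$$
has cost at most $r+o(1)$. Since $M_i/(\rho_iM)\to1$ in mean, (14) gives this plan level at least $m+(1-m)/q-o(1)$ on every difficult pair. Hence $r\ge C(m+(1-m)/q)$.

*Step 1: Undetected changes must be excluded by testing.* For a set $T$ of type-$i$ workers, let $X^T$ be obtained by changing their types to $a$. Let $G$ be the event that nobody is misassigned at age $t$. By (7), $\mathbb P(G^c)=O(ML/N)=o(1)$.

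If $(X,\mathcal T)\in G$, the workers misassigned under $(X^T,\mathcal T)$ are exactly those of $T$. So the map $(X,T,\mathcal T)\mapsto(X^T,\mathcal T)$ is injective on $G$. When $f(X^T)=f(X)$, the policy acts in the same way in both cases, and the ratio of the two probabilities is $\prod_{g\in T}\lambda_g(a)/\lambda_g(i)$. Therefore
$$\mathbb E\Big[\mathbf 1_G\sum_{T\ne\emptyset}\mathbf 1\{f(X^T)=f(X)\}\prod_{g\in T}\frac{\lambda_g(a)}{\lambda_g(i)}\Big]\le\mathbb P(G^c)=O(ML/N).\tag{15}$$

Given $(X,\mathcal T)$, draw $g_1,g_2,\dots$ independently and uniformly from the type-$i$ workers. Put
$$f_u=f\big(X^{\{g_1,\dots,g_u\}}\big),\qquad\tau=\min\{u\ge1:f_u=f_0\}.$$
Fix an integer $w\ge1$ and $\eta>0$. With probability $1-o(1)$, the first $w$ draws are distinct. For $u\le w$, each set of $u$ workers equals $\{g_1,\dots,g_u\}$ with conditional probability $O(M^{-u})$.

Apply Markov's inequality using (15). With probability $1-o(1)$, if $\tau\le w$ then
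$$\prod_{v\le\tau}\frac{\lambda_{g_v}(a)}{\lambda_{g_v}(i)}\le M^{1-\tau}N^{-1+\eta/2}.$$
By (9), it follows that, with probability $1-o(1)$,
$$\tau\le w\quad\Longrightarrow\quad\sum_{v\le\tau}z_{g_v}\ge m\tau+1-m-\eta.\tag{16}$$

*Step 2: Averaging over workers.* Let $Q$ be the event that $\tau>w$ or that (16) fails. Since the $z_g$ are nonnegative and $mw+1-m\le w$,
$$\sum_{v\le\tau\wedge w}z_{g_v}\ge m(\tau\wedge w)+1-m-\eta-w\mathbf 1_Q.$$
Given $(X,\mathcal T)$, the variable $\tau\wedge w$ is a bounded stopping time for the draws. Let $\Theta\ge1$ be its conditional mean. By Wald's identity, the left side has conditional mean $\bar z\,\Theta$. Thus
$$\bar z\ge m+\frac{1-m}\Theta-\eta-w\,\mathbb P(Q\mid X,\mathcal T).$$
The right side is at most one. Jensen's inequality now gives
$$\mathbb E\min\{\bar z,1\}\ge m+\frac{1-m}{\mathbb E[\tau\wedge w]}-\eta-w\,\mathbb P(\tau>w)-o(1).\tag{17}$$

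*Step 3: The return time.* Change one uniformly chosen worker of type $i$ to type $a$. Apart from the negligible event that there is no such worker, the new type vector has density
$$\frac{\rho_i}{\rho_a}\cdot\frac{M_a}{M_i+1}$$
with respect to the original law. This density tends to one in probability, so the two laws are within $o(1)$ in total variation.

Repeating the change defines a Markov chain. For $w$ steps it can be coupled to our draws with probability $1-o(1)$. Consequently, for each $v<w$, the laws of $(f_v,\dots,f_{w-1})$ and $(f_0,\dots,f_{w-1-v})$ are within $o(1)$.

Count the distinct values among $f_0,\dots,f_{w-1}$ by their last occurrences. There are at most $q$ of them, so
$$
\begin{aligned}
q&\ge\sum_{v=0}^{w-1}\mathbb P\big(f_v\notin\{f_{v+1},\dots,f_{w-1}\}\big)\\
&=\sum_{u=0}^{w-1}\mathbb P(\tau>u)+o(1)=\mathbb E[\tau\wedge w]+o(1).
\end{aligned}
$$

Pass to a subsequence along which $\mathbb P(\tau>u)$ has a limit $\alpha_u$ for every $u$. These limits are nonincreasing and sum to at most $q$. Hence $w\alpha_w\to0$ as $w\to\infty$. By (17),
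$$\liminf\mathbb E\min\{\bar z,1\}\ge m+\frac{1-m}q-\eta-w\alpha_w.$$
Letting $\eta\downarrow0$ and $w\to\infty$ proves (14). ∎
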